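\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Fix it one row at a time:\\ Sparser and faster metric repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measured distances often violate the triangle inequality, and \emph{sparse metric repair} asks for the fewest entries that must be changed to restore it. Gilbert and Jain solved the case in which distances may only decrease, with a running time of $O(tn)$ for $n$ points when the $t$ broken triangles are given. The other two cases are NP-hard. The best known approximation factors for them are $6.174$ when arbitrary changes are allowed and $3.326$ when distances may only increase.

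We give deterministic polynomial time algorithms with factors $15/4$ and $31/12<2.584$, respectively. The first factor is smaller than any that $\ell_1$ minimization can attain. We also show that prior information helps in the hard cases. Given the broken triangles of a matrix with polynomially bounded integer entries, we find an increase only repair within a factor $3$ of the sparsest in time $t^{1+o(1)}$, and a general repair within a factor $4+\epsilon$ in time $(tn)^{1+o(1)}$, up to logarithmic factors in $n$. The main new observation is that $n$ independent assignment problems, one for each row of the matrix, have solutions that fit together into a metric.
\end{abstract}

\section{INTRODUCTION}

Algorithms for clustering, search, and network design rely on the triangle inequality, while distances obtained from experiments or classifiers need not obey it. When only a few measurements are wrong, we would like to correct a few entries and keep the others exactly as they are. This is the sparse metric repair problem of Gilbert and Jain~\cite{GJ}, posed independently by Fan, Raichel, and Van Buskirk~\cite{FRV} as the metric violation distance problem.

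Gilbert and Jain distinguish decrease only, increase only, and general repair. Building on the connection with shortest paths found by Brickell, et al.~\cite{BDST}, they solve the first exactly. Their main theorem bounds the running time by $O(tn)$ when a list of the $t$ broken triangles is available. For the other two settings their algorithms come with no bound on sparsity. Fan, Raichel, and Van Buskirk show that these two settings are at least as hard to approximate as vertex cover, and they give $O(\OPT^{1/3})$-approximations. Cohen-Addad, et al.~\cite{CFLM} reduce the factor for general repair to $O(\log n)$ with a randomized pivoting algorithm that runs in cubic time. Very recently, Fan~\cite{Fan} proved that the $\ell_1$ closest metric is a $6.174$-approximation, and that its increase only counterpart is a $3.326$-approximation. He also constructed inputs whose unique $\ell_1$ closest metric changes $4-o(1)$ times as many distances as necessary. A factor below $4$ therefore needs a different algorithm.

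We improve both the sparsity and the running time. Theorem~\ref{thm:main} gives the factor $15/4$ for general repair and the factor $31/12$ for increase only repair. Theorem~\ref{thm:fast} carries the use of prior information over to these two settings, with factors $4+\epsilon$ and $3$. Its running time for general repair is close to that of Gilbert and Jain for decrease only repair, and its running time for increase only repair is almost linear in the length of the list.

We use two algorithms with opposite weaknesses. Both are measured against a fractional solution that says, for each distance, to what extent it should change. The first algorithm solves one assignment problem in each row. It pays at most $3$ for a distance, and it can be analyzed so as to pay nothing for small fractional increases. The second minimizes a convex function built from the fractional solution. It pays a large multiple of small values, but only about $3/2$ for large fractional increases. The better of the two outputs has the claimed sparsity.

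Sections~\ref{sec:prelim} and~\ref{sec:problem} fix notation and describe the fractional solutions. Section~\ref{sec:algos} presents the two algorithms, combines them, and then treats prior information. We point out borrowed ideas where they are used.

\section{Preliminaries and Notation}\label{sec:prelim}

We keep the notation of~\cite{GJ}. Unless stated otherwise, a \emph{matrix} is an $n\times n$ symmetric nonnegative matrix with zero diagonal. We index its entries by unordered pairs $e=ij$ of distinct points, and sums over $e$ run over these pairs. We write $A\preceq B$ for entrywise comparison and $x_+$ for $\max(x,0)$.

For distinct $i,j,k$, \emph{triangle} $ijk$ is the inequality $A_{ij}\le A_{ik}+A_{kj}$. Its \emph{left side} is $ij$, its \emph{right sides} are $ik$ and $kj$, and its \emph{excess} is $A_{ij}-A_{ik}-A_{kj}$. It is \emph{broken} if the excess is positive and \emph{tight} if the excess is zero. At most one of the three triangles on a given triple of points is broken. The set of broken triangles is $\T(A)$, and $A$ is \emph{metric} if $\T(A)$ is empty. Distinct points may be at distance zero.

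For a walk $W$ in the complete graph and a vector $x$ indexed by pairs, $x(W)$ is the sum of $x$ along $W$, with multiplicity.

\section{Sparse Metric Repair Problem Statement}\label{sec:problem}

The input is a matrix $D'$ with rational entries. A \emph{repair} is a symmetric perturbation $P$, of arbitrary sign, such that $D'+P$ is metric. Its cost $\|P\|_0$ is the number of pairs $e$ with $P_e\ne0$. We study two cases.

\medskip
\noindent\textbf{Increase Only Metric Repair (IOMR)}: We require $0\preceq P$. The least cost is $\OPT^+$.

\noindent\textbf{General Metric Repair}: Every repair is allowed. The least cost is $\OPT$.
\medskip

Let $z=(z^+,z^-)$ assign two numbers in $[0,1]$ to each pair, and put $|z|=\sum_e(z^+_e+z^-_e)$. We call $z$ a \emph{cycle cover} if
\begin{equation}\label{eq:cover}
z^-_{ij}+z^+(W)\ge1\qquad\text{for every walk $W$ from $i$ to $j$ with } D'(W)<D'_{ij}.
\end{equation}
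It is enough to impose this for simple paths. We call $z$ a \emph{triangle cover} if \eqref{eq:cover} holds for paths with two edges. The description of repairs by covers of cycles goes back to~\cite{FRV}.

Every repair $P$ gives a cycle cover with $|z|=\|P\|_0$, in which $z^+$ marks the increased pairs and $z^-$ marks the decreased pairs. Indeed, if $ij$ is not decreased and no edge of $W$ is increased, then $W$ remains shorter than $ij$, which is impossible in a metric. An increase only repair gives a cover with $z^-=0$.

\begin{lemma}\label{lem:lp}
Let $K=25n^2$. In deterministic polynomial time we can find a cycle cover $z$ such that each $z^+_e$ is a multiple of $1/K$ and $|z|\le\OPT+1/50$. We can likewise find one with $z^-=0$ and $|z|\le\OPT^++1/50$.
\end{lemma}

\begin{proof}
Suppose first that $z^+$ is a vector of multiples of $1/K$. For all $i,j$ and $0\le l\le K$ we can compute
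\begin{equation}\label{eq:dp}
\min\{D'(W): W\text{ is a walk from $i$ to $j$ with } z^+(W)\le l/K\}
\end{equation}
by shortest paths in the graph whose vertices are pairs (point, $z^+$-weight used so far). Thus we can test \eqref{eq:cover} and find a violating simple path if there is one.

For $k=0,1,\dots,\binom n2$ in turn, run the ellipsoid method~\cite{GLS} on the polytope of cycle covers with $|z|\le k$. At a query point, check the bounds $0\le z\le1$ and $|z|\le k$. If they hold, round $z^+$ up to multiples of $1/K$ and test the rounded point. If it is a cycle cover, stop and output it. Otherwise the violated constraint is also violated by the query point, and we return it as a separating inequality. The polytope is nonempty for $k=\OPT$, so we stop no later than that. Rounding adds at most $\binom n2/K<1/50$. For IOMR, omit the variables $z^-$.
\end{proof}

\section{Algorithms for Metric Repair}\label{sec:algos}

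\subsection{Increase Only Metric Repair}

Fix a matrix $U$ and a point $k$. The broken triangles $ijk$ have both right sides in row $k$, so we can fix all of them by raising entries of that row. Algorithm~\ref{alg:row} does this for every row separately, always starting from the original matrix. It never looks at the triangles that its own changes might break. Nevertheless, its output is metric.

\begin{algorithm}[ht]
\caption{Row Repair}\label{alg:row}
\KwIn{Matrix $U$}
\KwResult{Metric $\hD\succeq U$}
\For{$k=1$ \KwTo $n$}{
Consider the linear program $\mathrm{LP}_k$ in the variables $u,v\in\R^n$:\\
\quad minimize $\sum_i(u_i+v_i)$ subject to $u_i+v_j\ge U_{ij}$, \ $u_i\ge U_{ik}$, \ $v_j\ge U_{kj}$ for all $i,j$\;
Let $(u^k,v^k)$ be an optimal solution for which $\sum_iu_i$ is least\;
}
For all $k,l$ put $C(k,l)=\max(v^k_l,\,u^l_k)$ and $\hD_{kl}=\max(C(k,l),\,C(l,k))$\;
\end{algorithm}

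The inequalities $u_i+v_j\ge U_{ij}$ are those used to define the directed tight span~\cite{HK}. The exchange in the next proof is the one behind the lattice of optimal prices in an assignment problem~\cite{SS}. Here we apply it to two different programs.

\begin{lemma}\label{lem:metric}
The output $\hD$ of Algorithm~\ref{alg:row} is metric and $U\preceq\hD$.
\end{lemma}

\begin{proof}
The lower bounds in $\mathrm{LP}_k$ give $U\preceq\hD$. They also imply the constraints $u_k+v_j\ge U_{kj}$ and $u_i+v_k\ge U_{ik}$. Hence $u^k_k=v^k_k=0$ by optimality, and $\hD$ has zero diagonal.

Fix $k,l$ and let $c=C(k,l)$. We claim that, coordinatewise,
\begin{equation}\label{eq:lip}
u^l\le u^k+c\qquad\text{and}\qquad v^k\le v^l+c.
\end{equation}
By the definition of $c$, for all $i$ and $j$,
\begin{equation}\label{eq:cross}
u^k_i+c\ge u^k_i+v^k_l\ge U_{il},\qquad v^l_j+c\ge v^l_j+u^l_k\ge U_{kj}.
\end{equation}
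Define
\begin{align*}
(u',v')&=\bigl(\min(u^l,u^k+c),\ \max(v^l,v^k-c)\bigr),\\
(u'',v'')&=\bigl(\max(u^k,u^l-c),\ \min(v^k,v^l+c)\bigr).
\end{align*}
The constraints $u_i+v_j\ge U_{ij}$ are unaffected by adding a constant to $u$ and subtracting it from $v$. They also survive taking the minimum of two solutions on one side and the maximum on the other. Together with \eqref{eq:cross}, this shows that $(u',v')$ is feasible for $\mathrm{LP}_l$ and $(u'',v'')$ is feasible for $\mathrm{LP}_k$. Since $u'+u''=u^k+u^l$ and $v'+v''=v^k+v^l$, both are optimal.

Now $u'\le u^l$, so the choice of $u^l$ forces $u'=u^l$. Then $v'$ and $v^l$ have the same sum, and $v'\ge v^l$ forces $v'=v^l$. These two equalities are \eqref{eq:lip}.

For any third point $p$, apply \eqref{eq:lip} to $(k,l)$ and to $(l,p)$:
\[
v^k_p\le C(k,l)+v^l_p\le C(k,l)+C(l,p),\qquad
u^p_k\le u^l_k+C(l,p)\le C(k,l)+C(l,p).
\]
So $C(k,p)\le C(k,l)+C(l,p)$ for all $k,l,p$. The transpose of $C$ satisfies the same inequalities, and so does the maximum of the two.
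\end{proof}

\begin{lemma}\label{lem:count}
Let $L$ and $H$ be sets of pairs such that, whenever one right side of a triangle in $\T(U)$ lies in $L$, the other lies in $H$. Then Algorithm~\ref{alg:row} changes at most $2|H|$ pairs of $L$.
\end{lemma}

\begin{proof}
In $\mathrm{LP}_k$ substitute $\xi_i=u_i-U_{ik}$ and $\eta_j=v_j-U_{kj}$. The program becomes
\begin{equation}\label{eq:assign}
\text{minimize }\sum_i(\xi_i+\eta_i)\quad\text{subject to}\quad
\xi,\eta\ge0,\quad \xi_i+\eta_j\ge U_{ij}-U_{ik}-U_{kj}\ \ \text{for } ijk\in\T(U),
\end{equation}
where each triangle appears with both orders of $i$ and $j$. This is the dual of the maximum weight matching problem in a bipartite graph $B_k$ on two copies of the points. The edges of $B_k$ are the ordered pairs $(i,j)$ with $ijk$ broken, weighted by excess.

Fix a maximum weight matching, and let $(\xi,\eta)$ correspond to $(u^k,v^k)$. By symmetry $(\eta,\xi)$ is optimal too. Complementary slackness for these two solutions shows that the first copy of $i$ is matched whenever $\xi_i>0$ or $\eta_i>0$. In this case say that row $k$ \emph{raises} $i$, and let $\sigma_k(i)$ be the partner of $i$.

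Each changed pair of $L$ can be written as $ik$, where row $k$ raises $i$. Send it to the ordered pair $(k,\sigma_k(i))$. This map is injective because each $\sigma_k$ is. The pair $k\sigma_k(i)$ is the other right side of a broken triangle, so it lies in $H$. There are only $2|H|$ such ordered pairs.
\end{proof}

\begin{corollary}\label{cor:three}
On input $D'$, Algorithm~\ref{alg:row} gives an increase only repair of cost at most $3\,\OPT^+$.
\end{corollary}

\begin{proof}
Let $H$ be the support of a sparsest increase only repair, and let $L$ be its complement. Every broken triangle has a right side in $H$, so at most $|H|+2|H|$ pairs change.
\end{proof}

The next consequence improves the constant $5.174$ in Fan's completion theorem~\cite[Theorem~3]{Fan} for unit costs.

\begin{corollary}
Suppose that $h$ distances are missing and no fully specified triangle is broken. Then the data can be completed to a metric after increasing at most $2h$ of the specified distances.
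\end{corollary}

\begin{proof}
Fill the missing entries with zeros. Let $H$ be the missing pairs and $L$ the specified ones. The left side of a broken triangle is positive, hence specified, so one of its right sides is missing.
\end{proof}

\subsection{General Metric Repair}

To allow decreases, we erase the distances that a triangle cover marks strongly for decrease, and let Algorithm~\ref{alg:row} choose new values for them.

\begin{algorithm}[ht]
\caption{Row Repair with Erasures}\label{alg:erase}
\KwIn{Matrix $D'$, triangle cover $z$, threshold $\theta_3\ge0$}
\KwResult{Repair $P$}
Let $N=\{e: z^-_e>\theta_3\}$, and let $U$ be $D'$ with the entries in $N$ set to zero\;
Let $\hD$ be the output of Algorithm~\ref{alg:row} on $U$\;
$P=\hD-D'$\;
\end{algorithm}

When $z^-=0$, nothing is erased and this is Algorithm~\ref{alg:row} applied to $D'$.

\begin{lemma}\label{lem:thresholds}
Let $\theta_1,\theta_2,\theta_3\ge0$ have sum $1$. The repair returned by Algorithm~\ref{alg:erase} satisfies
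\begin{equation}\label{eq:thresholds}
\|P\|_0\le\#\{e:z^+_e\ge\theta_1\}+2\,\#\{e:z^+_e\ge\theta_2\}+3\,\#\{e:z^-_e>\theta_3\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $L=\{e\notin N:z^+_e<\theta_1\}$ and $H=N\cup\{e:z^+_e\ge\theta_2\}$. Let $ijk\in\T(U)$ with $ik\in L$. Since $U_{ij}>0$, we have $ij\notin N$. If also $kj\notin N$, then $ijk$ is broken in $D'$, and
\[
z^+_{kj}\ge1-z^-_{ij}-z^+_{ik}\ge\theta_2.
\]
In either case $kj\in H$. By Lemma~\ref{lem:count}, at most $2|H|$ pairs of $L$ change. At most $|N|+\#\{e:z^+_e\ge\theta_1\}$ pairs lie outside $L$.
\end{proof}

We average \eqref{eq:thresholds} over random thresholds with constant sum, as in the rounding of fractional covers of multipartite hypergraphs~\cite{AHK}. Our thresholds will be affine functions of one uniform variable $\omega\in(0,1)$. The right side of \eqref{eq:thresholds} is then a step function of $\omega$. By sorting its breakpoints we find, deterministically, a value of $\omega$ that is at least as good as the average.

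\begin{corollary}\label{cor:four}
From any triangle cover $z$ we can compute a repair of cost at most $4|z|$.
\end{corollary}

\begin{proof}
Take $(\theta_1,\theta_2,\theta_3)=\frac14(\omega,\,1+2\omega,\,3-3\omega)$. For $x\ge0$, both $\Pr[\theta_1\le x]+2\Pr[\theta_2\le x]$ and $3\Pr[\theta_3<x]$ equal $\min(4x,3)$.
\end{proof}

\subsection{A guided convex relaxation}

Like Fan~\cite{Fan}, we next bound the number of distances changed by the optimum of a convex program. Our objective, however, depends on a cycle cover, and our proof perturbs the optimum instead of studying a dual packing.

Let $z$ be a cycle cover from Lemma~\ref{lem:lp}, let $\gamma\ge1$, and let $R=\max_eD'_e$. For $r\ge R$ put $G_{ij}(r)=0$. For $r<R$ put
\[
G_{ij}(r)=\min\Bigl(\{1\}\cup\bigl\{\gamma\,z^+(W): W\text{ is a walk from $i$ to $j$ with } D'(W)\le r\bigr\}\Bigr).
\]
One may read $G_e(r)$ as the probability that the repaired distance exceeds $r$. Fractional solutions are read in a similar way in work on ultrametrics~\cite{CG}. Each $G_e$ is a nonincreasing, right continuous step function that equals $1$ for $r<0$. It has at most $K+1$ jumps, which we obtain from \eqref{eq:dp}.

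For distinct $i,j,k$ and all real $r,s$,
\begin{equation}\label{eq:subadd}
G_{ij}(r+s)\le G_{ik}(r)+G_{kj}(s).
\end{equation}
This is clear if the right side is at least $1$ or if $r+s\ge R$. Otherwise $0\le r,s<R$, and it follows by concatenating two walks. The one edge walk and condition \eqref{eq:cover} give
\begin{equation}\label{eq:tails}
G_e(D'_e)\le\gamma z^+_e,\qquad G_e(r)\ge1-\delta_e\ \text{ for } r<D'_e,\qquad\text{where }\delta_e=(1-\gamma+\gamma z^-_e)_+.
\end{equation}

\begin{algorithm}[ht]
\caption{Guided Convex Repair}\label{alg:convex}
\KwIn{Matrix $D'$, cycle cover $z$ from Lemma~\ref{lem:lp} (with $z^-=0$ for IOMR)}
\KwResult{Repair $P$}
Put $(\kappa,\gamma)=(2,5/2)$ for general repair and $(\kappa,\gamma)=(4/3,1)$ for IOMR\;
Put $\Phi_e(y)=\int_0^y(1-\kappa G_e(r))\,dr$\;
Let $Y$ minimize $\sum_e\Phi_e(Y_e)$ over all metrics, subject to $D'\preceq Y$ for IOMR\;
$P=Y-D'$\;
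\end{algorithm}

Each $\Phi_e$ is convex and piecewise linear, with slope $1$ beyond $R$. So the minimum exists and is found by a linear program of polynomial size.

To exploit the optimality of $Y$, we move it slightly and then restore the triangle inequalities. We do so with the pivot operation of Cohen-Addad, et al.~\cite{CFLM}, who showed that it breaks no new triangle. Averaging over the three possible pivots of a triangle comes from~\cite{ACN}, and choosing a pivot that is no worse than the average comes from~\cite{vZW}. We need a version that allows weights of either sign and controls how far each entry moves.

\begin{lemma}\label{lem:pivot}
Let $A$ be a matrix. For each pair $e$, let $\rho_e\ge0$ be an upper bound on the excess of every broken triangle that has $e$ as a side. Let $\alpha_e,\beta_e$ be real numbers with $\alpha_{ik}+\alpha_{kj}\le\beta_{ij}$ for all $ijk\in\T(A)$. Then there is a metric $Z$ with $|Z_e-A_e|\le\rho_e$ for all $e$ and
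\begin{equation}\label{eq:pivotcost}
\sum_e\bigl(\alpha_e(Z_e-A_e)_+-\beta_e(A_e-Z_e)_+\bigr)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the current matrix, initially $A$. For a point $p$, write $x_j=X_{pj}$ and let $\pi_{jk}(s)$ be the point of the interval $[\,|x_j-x_k|,\ x_j+x_k\,]$ nearest to $s$. \emph{Pivoting} at $p$ replaces each $X_{jk}$ by $X'_{jk}=\pi_{jk}(X_{jk})$. This fixes the diagonal and row $p$, and afterwards no triangle containing $p$ is broken. For all points $j,k,l$ and reals $s,s',s''$,
\begin{equation}\label{eq:clamp}
s\le s'+s''\quad\Longrightarrow\quad\pi_{jk}(s)\le\pi_{jl}(s')+\pi_{lk}(s'').
\end{equation}
To see this, suppose that $\pi_{jl}(s')<s'$. Then the right side is at least $(x_j+x_l)+(x_k-x_l)\ge\pi_{jk}(s)$. The case $\pi_{lk}(s'')<s''$ is symmetric. Otherwise the right side is at least $s$, and it is also at least $|x_j-x_l|+|x_l-x_k|\ge|x_j-x_k|$. Since $\pi_{jk}(s)\le\max(s,|x_j-x_k|)$, this proves \eqref{eq:clamp}. In particular, a pivot breaks no new triangle.

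\emph{Each entry moves in one direction.} After a pivot at $p$, all triangles containing $p$ stay unbroken, so later pivots do not change row $p$. If the pivot raised $jk$ to $|x_j-x_k|$, that value remains a lower bound for the entry. If it lowered $jk$ to $x_j+x_k$, that value remains an upper bound. Hence two consecutive changes of an entry have the same sign.

\emph{Each entry moves by at most $\rho_e$.} For $e=jk$ put
\[
\lambda=\min_l(X_{jl}+X_{lk}),\qquad\mu=\max_l|X_{jl}-X_{lk}|,
\]
where $l$ runs over all points. Taking $l=j$ shows $\lambda\le X_e\le\mu$. Initially $A_e-\rho_e\le\lambda$ and $\mu\le A_e+\rho_e$. Taking $l=p$ shows $\pi_{jk}(\lambda)\ge\lambda$ and $\pi_{jk}(\mu)\le\mu$. By \eqref{eq:clamp}, for every $l$,
\[
\lambda\le\pi_{jk}(\lambda)\le X'_{jl}+X'_{lk},\qquad
X'_{jl}\le\pi_{jk}(\mu)+X'_{kl}\le\mu+X'_{kl},
\]
and the same holds with $j,k$ exchanged. So a pivot can only shrink the interval $[\lambda,\mu]$.

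\emph{Choice of pivots.} Charge a pivot $\alpha_e$ for each unit by which it raises $e$, and $-\beta_e$ for each unit by which it lowers $e$. If $ijk$ is currently broken with excess $w$, then pivoting at $k$ lowers $ij$ by $w$, pivoting at $i$ raises $kj$ by $w$, and pivoting at $j$ raises $ik$ by $w$. Every change made by a pivot arises in this way from exactly one broken triangle. Summed over all points in broken triangles, the charges therefore equal
\[
\sum_{ijk\in\T(X)}(X_{ij}-X_{ik}-X_{kj})(\alpha_{ik}+\alpha_{kj}-\beta_{ij})\le0,
\]
because $\T(X)\subseteq\T(A)$. So, unless $X$ is metric, some point of a broken triangle has nonpositive charge. Pivot there. After at most $n$ steps we reach a metric $Z$. Since each entry moves in one direction, the total charge is the left side of \eqref{eq:pivotcost}.
\end{proof}

We now attach a number $T_e$ to each pair. Dropping the subscript $e$, let
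\[
a=G(Y),\qquad b=\lim_{r\uparrow Y}G(r),\qquad f=a+b-1,\qquad m=1-b+a.
\]
Then $0\le a\le b\le1$ and $[f-m,f+m]=[2b-2,2a]$. The derivative of $\Phi$ at $Y$ in direction $h$ is
\[
\phi(h)=\max\bigl((1-\kappa a)h,\ (1-\kappa b)h\bigr).
\]
Let $\alpha$ be the point of $[\frac23-\kappa b,\frac23-\kappa a]$ nearest to zero, and let $\beta$ be the point of $[\frac43-\kappa b,\frac43-\kappa a]$ nearest to zero. Define
\begin{equation}\label{eq:T}
T=\max_{2b-2\le h\le2a}\bigl(\phi(h)-\alpha\,(h-f)_++\beta\,(f-h)_+\bigr).
\end{equation}

\begin{lemma}\label{lem:sum}
For every optimum $Y$ in Algorithm~\ref{alg:convex}, $\sum_eT_e\ge0$.
\end{lemma}

\begin{proof}
Consider a tight triangle of $Y$. Use the subscript $0$ for its left side and $1,2$ for its right sides. From \eqref{eq:subadd} and its left limits,
\begin{equation}\label{eq:ab}
a_0\le a_1+a_2,\qquad b_0\le b_1+a_2,\qquad b_0\le a_1+b_2.
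\end{equation}
We have $f_0-f_1-f_2=1+a_0+b_0-(a_1+b_1+a_2+b_2)$. Adding the inequalities \eqref{eq:ab} two at a time gives
\begin{equation}\label{eq:excess}
f_0-f_1-f_2\le\min(m_0,m_1,m_2).
\end{equation}
We also have
\begin{equation}\label{eq:alphabeta}
\alpha_1+\alpha_2\le\beta_0.
\end{equation}
Indeed, if $\alpha_1>0$, then $\alpha_1=\frac23-\kappa b_1$, and $\alpha_1+\alpha_2\le\frac43-\kappa(b_1+a_2)\le\frac43-\kappa b_0\le\beta_0$. The case $\alpha_2>0$ is symmetric. If $\beta_0<0$, then $\beta_0=\frac43-\kappa a_0\ge(\frac23-\kappa a_1)+(\frac23-\kappa a_2)\ge\alpha_1+\alpha_2$. In the remaining case $\alpha_1+\alpha_2\le0\le\beta_0$.

Let $A_e=Y_e+\epsilon f_e$ for a sufficiently small $\epsilon>0$. If $Y_e=0$, then $b_e=1$ and $f_e\ge0$, so $A$ is nonnegative. Every broken triangle of $A$ is tight in $Y$. By \eqref{eq:excess} and \eqref{eq:alphabeta}, Lemma~\ref{lem:pivot} applies with $\rho_e=\epsilon m_e$. It gives a metric $Z=Y+\epsilon h$ with
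\[
2b_e-2\le h_e\le2a_e,\qquad\sum_e\bigl(\alpha_e(h_e-f_e)_+-\beta_e(f_e-h_e)_+\bigr)\le0.
\]
In IOMR we have $\delta_e=0$, so $Y_e=D'_e$ implies $b_e=1$ by \eqref{eq:tails}, and hence $h_e\ge0$. Thus $Z$ is feasible in both settings. Since $|h_e|\le2$ and $\Phi_e$ is piecewise linear, $\Phi_e(Z_e)-\Phi_e(Y_e)=\epsilon\phi_e(h_e)$ for small $\epsilon$. Optimality gives $\sum_e\phi_e(h_e)\ge0$. Subtract the last displayed sum and use \eqref{eq:T}.
\end{proof}

To bound $T$, consider the concave quadratic
\begin{align*}
Q(s)&=(2+\kappa)s-2\kappa s^2-\tfrac23\\
&=2s(1-\kappa s)-(\tfrac23-\kappa s)=(2s-2)(1-\kappa s)+(\tfrac43-\kappa s).
\end{align*}
Its maximum $Q^*$ is $\frac13$ for $\kappa=2$ and $\frac38$ for $\kappa=\frac43$. In both cases $Q^*\ge\frac1{2\kappa}$. Its tangent line at $\tau$ is
\[
\ell_\tau(s)=(2+\kappa-4\kappa\tau)s+2\kappa\tau^2-\tfrac23.
\]

\begin{lemma}\label{lem:T}
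For $\kappa\in\{\frac43,2\}$ and $0\le a\le b\le1$:
\begin{enumerate}
\item[(i)] $T\le Q^*$.
\item[(ii)] $T\le\ell_\tau(b)$ for $\tau\in\{0,\frac16\}$.
\item[(iii)] $T\le\frac{10}3m$. If $\kappa=\frac43$ and $b=1$, then $T\le\frac83a$.
\item[(iv)] If $\kappa=2$, then $T\le4(1-a)-\frac23$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function in \eqref{eq:T} is convex on each side of $f$. So $T$ is the largest of
\[
T^0=\phi(f),\qquad T^\uparrow=2a(1-\kappa a)-m\alpha,\qquad T^\downarrow=(2b-2)(1-\kappa b)+m\beta.
\]

(i) We have $\phi(2a)=2a(1-\kappa a)\le\frac1{2\kappa}\le Q^*$ and $\phi(2b-2)=(2b-2)(1-\kappa b)\le\frac{(\kappa-1)^2}{2\kappa}\le Q^*$. This bounds $T^0$ by convexity. It also bounds $T^\uparrow$ if $\alpha\ge0$, and $T^\downarrow$ if $\beta\le0$. If $\alpha<0$, then $\alpha=\frac23-\kappa a$, and $m\le1$ gives $T^\uparrow\le Q(a)$. If $\beta>0$, then $\beta=\frac43-\kappa b$ and $T^\downarrow\le Q(b)$.

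(ii) Both lines are increasing. At $s=\frac2{3\kappa}$ their values are $\frac23$ and $\frac13$ for $\kappa=2$, and $1$ and $\frac{17}{27}$ for $\kappa=\frac43$. So (i) settles the case $b\ge\frac2{3\kappa}$.

Let $b<\frac2{3\kappa}$. Then $f<0$, $\beta>0$, and $\alpha=\frac23-\kappa b\le\frac23$. Hence $T^0\le(1-\kappa b)(2b-1)\le Q(b)$ and $T^\downarrow\le Q(b)$, and $Q(b)\le\ell_\tau(b)$ by concavity. Finally, $a^2\ge2\tau a-\tau^2$ gives
\begin{align*}
T^\uparrow&=2a-2\kappa a^2-\alpha+(b-a)\alpha\\
&\le(\tfrac43-4\kappa\tau)a+(\kappa+\tfrac23)b+2\kappa\tau^2-\tfrac23\le\ell_\tau(b),
\end{align*}
because $4\kappa\tau\le\frac43$ and $a\le b$.

(iii) In \eqref{eq:T} we have $\phi(h)\le|h|\le2m$ and $|h-f|\le m$. Moreover $-\alpha\le\kappa-\frac23\le\frac43$ and $\beta\le\frac43$. If $\kappa=\frac43$ and $b=1$, then $-\alpha\le\frac23$, $\beta=0$, and $m=a$.

(iv) For $\kappa=2$, replacing $(a,b)$ by $(1-b,1-a)$ replaces $f,\alpha,\beta,\phi(h)$ by $-f,-\beta,-\alpha,\phi(-h)$ and reflects the range of $h$. So $T$ is unchanged. Apply (ii) with $\tau=0$.
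\end{proof}

\begin{lemma}\label{lem:convex}
For general repair, Algorithm~\ref{alg:convex} returns $P$ with
\begin{equation}\label{eq:convexgen}
\|P\|_0\le\sum_e\Bigl(\min\bigl(15z^+_e,\tfrac32\bigr)+(15z^-_e-9)_+\Bigr).
\end{equation}
For IOMR, it returns $P\succeq0$ with
\begin{equation}\label{eq:convexinc}
\|P\|_0\le\sum_eB(z^+_e),\qquad\text{where }B(x)=\min\bigl(5x,\ \tfrac{11}3x+\tfrac19,\ \tfrac{25}{16}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Give a changed pair the value $1+\frac32T_e$ and an unchanged pair the value $\frac32T_e$. By Lemma~\ref{lem:sum}, the values add up to at least $\|P\|_0$. We bound each value by \eqref{eq:tails} and Lemma~\ref{lem:T}.

Consider general repair. If $Y_e>D'_e$, then $b\le\gamma z^+_e$, and the value is at most $\min(6b,\frac32)$ by (i) and (ii). If $Y_e<D'_e$, then $1-a\le\delta_e$, and the value is at most $6\delta_e$ by (iv). If $Y_e=D'_e$, then $m\le\gamma z^+_e+\delta_e$, and the value is at most $\min(5m,\frac12)$ by (i) and (iii). In each case it is at most $\min(6\gamma z^+_e,\frac32)+6\delta_e$. With $\gamma=\frac52$ this is \eqref{eq:convexgen}.

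Consider IOMR. If $Y_e>D'_e$, then $b\le z^+_e$, and the value is at most $B(b)$ by (i) and (ii). If $Y_e=D'_e$, then $b=1$ and $a\le z^+_e$. By (i) and (iii), the value is at most $\min(4a,\frac9{16})$. This is at most $B(a)$, because $4a\le B(a)$ for $a\le\frac13$ and $B(a)\ge\frac43$ for $a\ge\frac13$. Since $B$ is nondecreasing, \eqref{eq:convexinc} follows.
\end{proof}

\subsection{Combining the two methods}

We compute one cycle cover, run both methods, and keep the sparser repair.

\begin{theorem}\label{thm:main}
Given a corrupted distance matrix $D'$, we can compute in deterministic polynomial time
\begin{enumerate}
\item[(a)] a repair $P$ with $\|P\|_0\le\frac{15}4\,\OPT$, and
\item[(b)] an increase only repair $P$ with $\|P\|_0\le\frac{31}{12}\,\OPT^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $z$ from Lemma~\ref{lem:lp}. In Lemma~\ref{lem:thresholds} use
\[
(\theta_1,\theta_2,\theta_3)=\tfrac1{10}(1+2\omega,\ 3+4\omega,\ 6-6\omega).
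\]
For $x\ge0$ we have $\Pr[\theta_1\le x]+2\Pr[\theta_2\le x]\le(5x-\frac12)_+$ and $3\Pr[\theta_3<x]=\min(5x,3)$. For the best $\omega$, Algorithm~\ref{alg:erase} thus returns a repair $P_1$ with
\[
\|P_1\|_0\le\sum_e\Bigl(\bigl(5z^+_e-\tfrac12\bigr)_++\min(5z^-_e,3)\Bigr).
\]
Let $P_2$ be the output of Algorithm~\ref{alg:convex}. For all $x\ge0$,
\[
\tfrac34\bigl(5x-\tfrac12\bigr)_++\tfrac14\min\bigl(15x,\tfrac32\bigr)=\tfrac{15}4x,\qquad
\tfrac34\min(5x,3)+\tfrac14(15x-9)_+=\tfrac{15}4x.
\]
By \eqref{eq:convexgen}, the sparser repair has cost at most
\[
\tfrac34\|P_1\|_0+\tfrac14\|P_2\|_0\le\tfrac{15}4|z|<\tfrac{15}4\OPT+\tfrac14.
\]
Both its cost and $\frac{15}4\OPT$ are multiples of $\frac14$, so the additive term can be dropped.

(b) Take $z$ from Lemma~\ref{lem:lp} with $z^-=0$. Let $P_1$ be the repair given by Algorithm~\ref{alg:row} on $D'$, and let $P_2$ be the output of Algorithm~\ref{alg:convex}. Average Lemma~\ref{lem:thresholds} with $\theta_1$ uniform on $[0.03,0.53]$, $\theta_2=1-\theta_1$, and $\theta_3=0$. This gives
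\[
\|P_1\|_0\le\sum_eF(z^+_e),\qquad F(x)=\min\bigl(1,\,2(x-0.03)_+\bigr)+4(x-0.47)_+.
\]
We claim that $J(x)=\frac{13}{20}F(x)+\frac7{20}B(x)$ is at most $\frac{31}{12}x$ on $[0,1]$. Using the three terms of $B$ in turn,
\[
J(x)\le
\begin{cases}
\frac74x,&0\le x\le0.03,\\[3pt]
\frac{31}{12}x-\frac{39}{1000}+\frac7{180},&0.03\le x\le0.47,\\[3pt]
\frac{13}{20}(4x-0.88)+\frac{35}{64}=\frac{31}{12}x+\frac x{60}-0.025125,&0.47\le x\le1.
\end{cases}
\]
The claim follows, since $\frac7{180}<\frac{39}{1000}$ and $\frac1{60}<0.025$. By \eqref{eq:convexinc}, the sparser of $P_1$ and $P_2$ has cost at most $\frac{31}{12}|z|<\frac{31}{12}\OPT^++\frac1{12}$. The additive term can be dropped as before.
\end{proof}

\subsection{Repair with Prior Information}

Program \eqref{eq:assign} involves only the triangles that are broken at the start. This makes the row method fast when those triangles are known. We use three published algorithms. On a graph with $M$ edges and integer data of absolute value at most $R$, a maximum weight bipartite matching~\cite{CKLPGS} and single source shortest paths with negative lengths~\cite{BNW} can each be computed, with high probability, in time $M^{1+o(1)}\log^{O(1)}(2R)$. A covering linear program with $M$ nonzero coefficients can be solved within a factor $1+\epsilon$ in time $O(\epsilon^{-2}M\log M)$~\cite{Young}.

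\begin{theorem}\label{thm:fast}
Let $D'$ have integer entries of size at most $R$. Suppose that we have random access to $D'$ and are given the list $\T(D')$, of length $t\ge1$. Up to factors polylogarithmic in $nR$, and with high probability, we can compute the nonzero entries of
\begin{enumerate}
\item[(a)] an increase only repair of cost at most $3\,\OPT^+$ in time $t^{1+o(1)}$, and
\item[(b)] for any fixed $\epsilon>0$, a repair of cost at most $(4+\epsilon)\OPT$ in time $(t+n\,\OPT)^{1+o(1)}$.
\end{enumerate}
Moreover $\OPT\le4t$, so the time in (b) is at most $(tn)^{1+o(1)}$. It is also at most $n^{3+o(1)}$, even if the list has to be computed first.
\end{theorem}

\begin{proof}
We first implement Algorithm~\ref{alg:row}, given $\T(U)$. Sort the triangles $ijk$ by $k$ and form the graphs $B_k$, which have $2|\T(U)|$ edges in all. Isolated vertices have value zero in \eqref{eq:assign} and are ignored. Compute a maximum weight matching in each nonempty $B_k$. By complementary slackness, a feasible solution of \eqref{eq:assign} is optimal exactly when it is tight on the matched edges and zero on the unmatched vertices.

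In the variables $\xi_i$ and $-\eta_j$, together with an origin fixed at zero, these conditions form a feasible system of difference constraints. Its size is linear in that of $B_k$, and all its variables are bounded. One shortest path computation finds its coordinatewise least solution, which minimizes $\sum_iu_i$ among the optima. The changed entries of $\hD$ are read off from the nonzero $\xi_i$ and $\eta_j$. With $U=D'$, Corollary~\ref{cor:three} gives (a).

For (b), the least triangle cover is the optimum of a covering program with $3t$ nonzero coefficients, since values above $1$ can be truncated. Its value is at most $\min(\OPT,t)$, so Corollary~\ref{cor:four} gives $\OPT\le4t$. Compute a triangle cover with $|z|\le(1+\epsilon/4)\OPT$. Choose the best $\omega$ in Corollary~\ref{cor:four} by sorting $O(t)$ breakpoints. The right side of \eqref{eq:thresholds} is then at most $(4+\epsilon)\OPT$, and in particular $|N|=O(\OPT)$. A triangle that is broken in $U$ either belongs to $\T(D')$ or has a right side in $N$. So we can list $\T(U)$ by inspecting $O(t+n\,\OPT)$ triangles, and then apply the implementation above.
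\end{proof}

\section{Conclusions}

The rows of a corrupted distance matrix can be repaired independently, provided that each is repaired optimally and ties are broken by a common rule. This yields constant factor repairs at a cost governed by the number of broken triangles. Combined with a convex program guided by a fractional cover, it yields the factors $15/4$ for general repair and $31/12$ for increase only repair.

We do not claim that these factors are optimal. The known hardness is that of vertex cover~\cite{FRV}, and it remains open whether the factor $2$ can be reached in either setting. The constant $2$ in Lemma~\ref{lem:count} arises because a pair of $H$ may be charged in both of its rows. An algorithm satisfying Lemmas~\ref{lem:metric} and~\ref{lem:count} with the constant $1$ would give the factor $2$ for increase only repair.

\end{document}
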